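# The Barrier Around Deep Neural Collapse in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained classifiers often reach deep neural collapse (DNC), although DNC does not in general minimize the loss of the deep unconstrained feature model (UFM) with ReLU layers. Whether it is even a local minimum has remained open. The loss is not differentiable there, and existing local results cover only linear layers. We prove that DNC is a local minimum for every depth, width, sample size and number of classes. We then determine how far the loss must rise before it can fall below its DNC value. For nonnegative features and at least three classes, this barrier has order $\lambda L^{-3}$ at every width, where $L$ is the depth and $\lambda$ is the weight decay. For wide layers we find the sharp constant. If the features may take either sign, the barrier is exactly zero once the model is deep and wide enough and has at least ten classes.

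## 1 Introduction

Classification networks trained past interpolation map each class to a single point in their last layer and place these points symmetrically (Papyan et al., 2020). The same structure appears in earlier layers (He & Su, 2023; Rangamani et al., 2023), where it is called deep neural collapse (DNC).

The standard setting for studying DNC is the deep unconstrained feature model (UFM). Under mean squared error (MSE) loss, DNC is its global optimum when the layers are linear (Dang et al., 2023) or when there are two classes (Súkeník et al., 2023). Súkeník et al. (2024) showed that this fails for ReLU layers and more classes, where lower-rank solutions do better. They also found that gradient descent frequently converges to DNC anyway.

The natural explanation is that DNC is a local minimum. Garrod & Keating (2024b) pointed out that this had not been examined, and studied the question for linear layers. To our knowledge the ReLU case has remained open. At DNC each active neuron responds to one class and sits exactly on the kink of the ReLU for all the others, so a Hessian computation cannot decide the question. Local optimality would also leave open how strongly DNC is protected from the better solutions.

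### 1.1 Contributions

We address both questions in the deep ReLU UFM with MSE loss, $K$ classes and $L$ layers.

**DNC Is Always a Local Minimum.** This holds at every depth, width and sample size, and for every weight decay at which DNC has a stable scale. Between hidden layers, the kinks can lower the loss only at fourth order.

**The Barrier Decays as the Inverse Cube of Depth.** For nonnegative features and $K\ge3$, we prove upper and lower bounds of order $L^{-3}$ with absolute constants. For wide layers we obtain the exact asymptotics.

**Signed Features Can Remove the Barrier.** If the features may take either sign, $K\ge10$, $(K-9)(L-11)>54$ and the width is at least $3K-7$, then a path of non-increasing loss leads from DNC to a strictly better solution.

### 1.2 Related Works

The UFM is due to Mixon et al. (2020), and its one-layer MSE landscape is benign (Zhou et al., 2022). Tirer & Bruna (2022) treat two ReLU layers under an assumption on the minimizer. For deep linear layers and cross-entropy loss, Garrod & Keating (2024b) prove that the Hessian at DNC is positive semidefinite for small weight decay. Garrod et al. (2026) prove local optimality in the linear max-margin problem and leave nonlinear layers to future work. Garrod & Keating (2024a) identify the best DNC solutions of the ReLU model and, under the convention $\sigma'(0)=1$, diagonalize the layer-wise Hessians using pairs of class means. We use their description of DNC, and we also index perturbations by pairs of classes.

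Several of our tools have precedents. Jacot et al. (2022) rewrite weight decay in terms of feature Gram matrices, and Jacot & Kaiser (2024) split it into kinetic and potential energies along the depth. For two classes, Súkeník et al. (2023) eliminate the weights layer by layer, reduce to one sample per class, and find a flat family of first layers. We use a multiclass version of that family in Section 5. Outside the UFM, wide two-layer ReLU networks with weight decay have no spurious valleys (Wang et al., 2022), and measured barriers shrink with depth (Draxler et al., 2018).

Our results extend the existing local analyses of DNC in three ways: *(i)* they treat the exact ReLU loss, with no convention at the kinks; *(ii)* they hold for any number of classes; and *(iii)* they give the height of the barrier.

## 2 Background

Throughout, $K\ge2$, $L\ge2$, the width is $d\ge K$, and each class has $n\ge1$ samples. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma(x)=\max(x,0)$. Matrix inequalities are entrywise.

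**The Deep ReLU UFM:** The variables are features $H_1\in\mathbb R^{d\times Kn}$ and weights $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$, $W_L\in\mathbb R^{K\times d}$. With labels $Y=I_K\otimes1_n^T$ and $\lambda>0$, the loss is
$$\mathcal L=\frac1{2Kn}\big\|W_L\sigma(\cdots W_2\sigma(W_1H_1))-Y\big\|^2+\frac\lambda2\Big(\|H_1\|^2+\sum_{l=1}^L\|W_l\|^2\Big).$$
In the *signed model* $H_1$ is arbitrary, as in Súkeník et al. (2024). In the *rectified model* $H_1\ge0$, which describes a feature map that ends in a ReLU (Dang et al., 2024).

**Deep Neural Collapse:** Let $U_1,\dots,U_L\in\mathbb R^{d\times K}$ have orthonormal columns, and put $U_{L+1}=I_K$. We require $U_l\ge0$ for $l\ge2$, and also for $l=1$ in the rectified model. For $s>0$, set
$$H_1=\frac{s}{\sqrt n}\,U_1\otimes1_n^T,\qquad W_l=sU_{l+1}U_l^T.\tag{1}$$
The output is $CY$ with $C=s^{L+1}/\sqrt n$, and the loss is $\frac12(1-C)^2+\frac12K\lambda(L+1)s^2$. It is stationary in $s$ when
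$$C(1-C)=K\lambda s^2,\qquad\text{that is,}\qquad C^{\frac{L-1}{L+1}}(1-C)=K\lambda n^{\frac1{L+1}}.\tag{2}$$
The left side of the second equation is unimodal with its peak at $C=\frac{L-1}{2L}$. Only a root beyond the peak is a local minimum in $s$.

**Definition 2.1 (DNC Solution).** A DNC solution is a point of the form (1) that satisfies (2) with $C>\frac{L-1}{2L}$. Its loss is $\mathcal L_{\rm DNC}=\frac12(1-C)(1+LC)$.

DNC is at least as good as the zero solution exactly when
$$C\ge1-1/L.\tag{3}$$
This is the usual condition on the regularization, and it holds for all small $\lambda$. When it is strict, Definition 2.1 agrees with that of Garrod & Keating (2024a).

**Definition 2.2 (Barrier).** The barrier of a DNC solution is
$$\mathcal B=\inf_{\theta}\max_{0\le t\le1}\mathcal L(\theta(t))-\mathcal L_{\rm DNC}.$$
The infimum is over continuous feasible paths $\theta$ that start at the solution and end at a point of smaller loss. It is $+\infty$ if there is no such path.

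## 3 Local Optimality in the Deep ReLU UFM

We first separate the loss into the part that linear layers would also pay and a remainder caused by the kinks. We then compare the two.

### 3.1 The Loss in Gram Coordinates

Put $V_l=W_l/s$ and $f(X)=V_L\sigma(\cdots\sigma(V_1X))$. Let $X^{(i)}\in\mathbb R^{d\times K}$ collect the $i$-th feature of every class, multiplied by $\sqrt n/s$. With $\kappa=C/(1-C)$, Eq. (2) gives
$$\mathcal L-\mathcal L_{\rm DNC}=\frac{\lambda s^2}{2n}\sum_{i=1}^nF(V,X^{(i)}),\tag{4}$$
$$F(V,X)=\|X\|^2+\sum_{l=1}^L\|V_l\|^2-K(L+1)-2\operatorname{tr}(f(X)-I)+\kappa\|f(X)-I\|^2.\tag{5}$$

Define the activations, negative parts and Gram matrices by
$$A_1=X,\qquad A_{l+1}=\sigma(V_lA_l),\qquad N_l=\sigma(-V_lA_l),\qquad G_l=A_l^TA_l,$$
and put $G_0=G_{L+1}=I$. At DNC every $G_l$ equals $I$. We write $r=\max_l\|G_l-I\|$.

For $r<1$, let $P_l=V_l(I-A_lG_l^{-1}A_l^T)$ be the part of $V_l$ that vanishes on the features. Define also
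$$T=\|V_L-A_L^T\|^2+\kappa\|V_LA_L-I\|^2,\qquad D(G',G)=\operatorname{tr}(G^{-1}G')-K-\log\det(G^{-1}G').$$
App. A.1 derives the exact decomposition
$$F=\Phi+\sum_{l=1}^{L-1}\Gamma_l,\qquad \Phi=\sum_{l=0}^{L-1}D(G_{l+1},G_l)-D(G_L,I)+T,\tag{6}$$
$$\Gamma_l=\|P_l\|^2+\operatorname{tr}(N_lG_l^{-1}N_l^T)-2\langle G_l^{-1},N_l^TA_{l+1}\rangle.\tag{7}$$

### 3.2 Deep Neural Collapse Is a Local Minimum

**Theorem 3.1.** *In both models, every DNC solution is a local minimum of $\mathcal L$. More precisely, let $\gamma=1-(2C+1/L)^{-1}$, which is positive by Definition 2.1. There is an absolute constant $c>0$ such that $r\le c\gamma/L$ implies*
$$F\ge\frac{c\gamma}{L^2}\sum_{l=2}^L\|G_l-I\|^2.$$

See App. A.2 for the proof. The matrix $N_l^TA_{l+1}$ is nonnegative with zero diagonal, so $\Gamma_l$ can be negative only through positive off-diagonal entries of $G_l^{-1}$. When $G_l\ge0$, those entries are quadratic in $G_l-I$, and the resulting gain is quartic. The first layer of the signed model needs a separate argument.

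Together with Súkeník et al. (2024, Theorem 5), this shows that DNC is a spurious local minimum of the signed model when $K\ge6$ and $L\ge4$, or $K\ge10$ and $L=3$.

## 4 The Barrier with Rectified Features

Suppose the Gram matrices move a distance $t$ from $I$ and return over $L$ layers. The cost in $\Phi$ has order $t^2/L$, while the kinks can save order $Lt^4$. These balance at $t\approx1/L$, at a height of order $L^{-3}$. We now make this precise.

### 4.1 The Order of the Barrier

**Theorem 4.1.** *There are absolute constants $c>0$ and $L_0$ such that the following hold in the rectified model under condition (3), for all $d\ge K$ and all $n$.*

*(i) For all $K,L\ge2$, we have $\mathcal B\ge c\,\lambda s^2L^{-3}$.*

*(ii) For $K\ge3$ and $L\ge L_0$, we have $\mathcal B\le32\,\lambda s^2L^{-3}$. This bound also holds in the signed model.*

The proof is in App. B.1. The factor $s^2=(C^2n)^{1/(L+1)}$ tends to one as $L\to\infty$ with $n$ fixed. Since $\mathcal L_{\rm DNC}=\frac12K\lambda s^2(L+1/C)$, the barrier is a fraction of order $1/(KL^4)$ of the loss. No amount of width removes it or changes its order.

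The path in (ii) leaves the network output unchanged and keeps $r=O(1/L)$. Under (3), the radius in Theorem 3.1 therefore has the optimal order. The restriction $K\ge3$ is needed, because DNC is globally optimal for two classes.

### 4.2 The Sharp Constant

For a symmetric $E\ge0$ in $\mathbb R^{K\times K}$ with zero diagonal, define
$$Q(E)=\sum_{j\ne k:\ E_{jk}=0}\big((E^2)_{jk}\big)^2,\qquad q_K=\sup_{\|E\|=1}Q(E).$$
If $E$ is viewed as a weighted graph on the classes, $Q$ measures the two-step paths between non-adjacent vertices. Let $\varpi=2\int_0^1(1-x^4)^{-1/2}dx\approx2.622$ be the lemniscate constant.

**Theorem 4.2.** *Fix $K\ge3$ and consider the rectified model. As $L\to\infty$,*
$$\mathcal B=\Big(\frac{\varpi^4}{24\,q_K}+o(1)\Big)\frac{\lambda s^2}{L^3},$$
*uniformly over $d\ge K(K+1)/2$, over $n$, and over $\lambda$ satisfying (3). The lower bound holds for all $d\ge K$. Moreover, $q_3=1/8$ and*
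$$\frac12-\frac{K}{4\lfloor K^2/4\rfloor}\le q_K\le\frac12-\frac1K.$$
*In particular, for even $K$ the constant is $\frac{\varpi^4}{12}\cdot\frac K{K-2}$.*

App. B.2 contains the proof. For even $K$, an asymptotically optimal escape splits the classes into two halves and correlates each class slightly with those of the other half. The correlation is strongest in the middle layers.

## 5 The Barrier with Signed Features

In the signed model, the first-layer features can move to obtuse angles at no cost, because the next ReLU removes their negative inner products. Theorem 3.1 rules out a descent from this plateau near DNC. The next result finds one further away.

**Theorem 5.1.** *Consider the signed model with $K\ge10$, $(K-9)(L-11)>54$ and $d\ge3K-7$. From every DNC solution there is a continuous path along which the loss is first constant and then strictly decreasing. Hence $\mathcal B=0$.*

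The proof, in App. B.3, gives the path explicitly. It applies, for example, to $K=100$ and $L\ge12$. At the end of the plateau, layers $2,\dots,L$ still have exact DNC structure. Collapse of those layers alone therefore does not imply local optimality.

## 6 Concluding Remarks

DNC is a local minimum of the deep ReLU UFM whenever its scale is stable. With rectified features and at least three classes, its barrier has order $\lambda L^{-3}$ at every width. With signed features the barrier can vanish. These results show how DNC can trap local search while being suboptimal, and they quantify how depth weakens the trap.

**Limitations:** We treat MSE loss, balanced classes and a common weight decay, and we do not analyze training dynamics. Outside the range of Theorem 5.1, we do not decide whether the signed barrier is positive. For odd $K\ge5$, we bound $q_K$ but do not evaluate it in closed form.

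## A Local Optimality Proofs

In the appendices, $c$ is a small positive absolute constant that may change between lines. Constants in $O(\cdot)$ are absolute unless stated otherwise, and a matrix is $O(a)$ if its Frobenius norm is. We write
$$\Omega=\sum_{l=0}^L\|G_{l+1}-G_l\|^2.$$
The matrix $R_l$ keeps the positive off-diagonal entries of $G_l^{-1}$ and is zero elsewhere.

### A.1 Derivation of Eqs. (6) and (7)

We have $\|V_L\|^2-2\operatorname{tr}(V_LA_L)=\|V_L-A_L^T\|^2-\operatorname{tr}G_L$. Eq. (5) therefore becomes
$$F=\operatorname{tr}G_1+\sum_{l=1}^{L-1}\|V_l\|^2-KL-\operatorname{tr}(G_L-I)+T.\tag{8}$$
For $l<L$, the relation $V_lA_l=A_{l+1}-N_l$ gives the orthogonal decomposition
$$V_l=(A_{l+1}-N_l)G_l^{-1}A_l^T+P_l.\tag{9}$$
Hence $\|V_l\|^2=\operatorname{tr}(G_l^{-1}G_{l+1})+\Gamma_l$. Substituting this into (8) gives (6), because the log-determinants in $\Phi$ cancel. ∎

### A.2 Proof of Theorem 3.1

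It suffices to treat the signed model. We first show that, for $r\le c$ and $x=\|G_2-I\|$,
$$\|X\|^2+\|V_1\|^2\ge2\operatorname{tr}G_2^{1/2}-O(rx^2).\tag{10}$$

Let $\tilde R$ keep the positive off-diagonal entries of $G_2^{-1/2}$. Since $G_2\ge0$ and $G_2^{-1/2}=I-\frac12(G_2-I)+O(x^2)$, we have $\tilde R=O(x^2)$. The matrix $\Sigma=G_2^{-1/2}-\tilde R$ is nonpositive off the diagonal, while $A_2^TN_1$ is nonnegative with zero diagonal. Thus $\langle A_2\Sigma,N_1\rangle\le0$.

Expanding $\|V_1-A_2\Sigma X^T\|^2\ge0$ and using $V_1X=A_2-N_1$ gives
$$\|X\|^2+\|V_1\|^2\ge2\langle\Sigma,G_2\rangle+\langle I-\Sigma G_2\Sigma,G_1\rangle.$$
The right side equals
$$2\operatorname{tr}G_2^{1/2}-2\langle\tilde R,G_2\rangle+2\langle\tilde R,G_2^{1/2}G_1\rangle-\langle\tilde RG_2\tilde R,G_1\rangle.$$
Both $G_2$ and $G_2^{1/2}G_1$ are $I+O(r)$, and $\tilde R$ has zero diagonal. The two middle terms are therefore $O(rx^2)$. The last term is $O(x^4)$. This proves (10).

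Let $\tilde\Phi$ and $\tilde\Omega$ be $\Phi$ and $\Omega$ with $G_1$ replaced by $G_2^{1/2}$. By (6),
$$F=\tilde\Phi+\Big(\|X\|^2+\|V_1\|^2-2\operatorname{tr}G_2^{1/2}\Big)+\sum_{l=2}^{L-1}\Gamma_l.$$
Cauchy–Schwarz gives $\|G_l-I\|^2\le l\tilde\Omega$ for $l\ge2$. Lemmas A.1 and A.2, together with (10), now yield
$$F\ge\big(c\gamma-O(r)-O(r^2L^2)\big)\tilde\Omega.$$
If $r$ is at most a small enough multiple of $\gamma/L$, the errors are absorbed. The stated bound follows from $\sum_{l=2}^L\|G_l-I\|^2\le L^2\tilde\Omega$.

Finally, $r$ is continuous and vanishes at DNC for every $X^{(i)}$. Eq. (4) then gives local optimality. ∎

### A.3 Supporting Lemmas

**Lemma A.1.** *If $r\le c\gamma$, then $\Phi\ge c\gamma(\Omega+T)$. If (3) also holds, then $\gamma\ge1/3$ and $\Phi\ge(\frac12-\frac1L-O(r))\Omega$. These bounds remain true when $G_1$ is replaced by any symmetric matrix within distance $r$ of $I$.*

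**Proof:** We have $D(G',G)=\sum_j(\mu_j-\log(1+\mu_j))$, where the $\mu_j$ are the eigenvalues of $G^{-1/2}(G'-G)G^{-1/2}$. So $D(G',G)=(\frac12+O(r))\|G'-G\|^2$ for $G,G'$ within $r$ of $I$. Put $g=\|G_L-I\|$ and $a=\frac12(\Omega-g^2)+T$. Then
$$\Phi\ge(1-O(r))\,a-(\tfrac12+O(r))\,g^2.\tag{11}$$

Apply Cauchy–Schwarz to $G_L-I=(V_LA_L-I)-(V_L-A_L^T)A_L$. This gives $g^2\le(\kappa^{-1}+1+r)T$, and hence $T\ge(1-r)Cg^2$. Also $\Omega-g^2\ge g^2/L$. Together these give $\frac12g^2\le(1-\gamma)a/(1-r)$. It follows that $\Phi\ge(\gamma-O(r))a$ and $\Omega+T=O(a)$, which proves the first bound.

Under (3) we have $2C+1/L\ge3/2$, so $\gamma\ge1/3$. Inserting $T\ge(1-r)(1-1/L)g^2$ into (11) gives the second bound. The argument used nothing about $G_1$ except its symmetry and its distance from $I$. ∎

**Lemma A.2.** *If $r\le1/2$, then*
$$\Gamma_l\ge\|P_l\|^2+\frac{\|N_l\|^2}{1+r}-2\sqrt{1+r}\,\|R_l\|\|N_l\|\ge-(1+r)^2\|R_l\|^2.$$
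*If also $A_l\ge0$, then $\|R_l\|\le2\|G_l-I\|^2$.*

**Proof:** The matrices $N_l$ and $A_{l+1}$ are nonnegative with disjoint supports, so $N_l^TA_{l+1}$ is nonnegative with zero diagonal. Therefore
$$\langle G_l^{-1},N_l^TA_{l+1}\rangle\le\langle R_l,N_l^TA_{l+1}\rangle\le\sqrt{1+r}\,\|R_l\|\|N_l\|.$$
The eigenvalues of $G_l^{-1}$ are at least $1/(1+r)$, so (7) gives the first inequality. Minimizing over $\|N_l\|$ gives the second.

For the last claim, put $\Delta=G_l-I$, so that $G_l^{-1}=I-\Delta+\Delta^2G_l^{-1}$. If $A_l\ge0$, then $\Delta$ is nonnegative off the diagonal. Hence $\|R_l\|\le\|\Delta^2G_l^{-1}\|\le2\|\Delta\|^2$. ∎

## B Barrier Proofs

We measure the distance from DNC in two ways:
$$p=\Big(L^3\sum_{l=1}^L\|G_l-I\|^4\Big)^{1/4},\qquad\delta^2=\Omega+T+\sum_{l=1}^{L-1}\big(\|N_l\|^2+\|P_l\|^2\big).$$
The function $p$ is continuous in $(V,X)$, and $r\le L^{-3/4}p$. In the rectified model under (3), Lemmas A.1 and A.2 give, for $r\le c$,
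$$F\ge c\delta^2-3\sum_{l=1}^{L-1}\|R_l\|\|N_l\|.\tag{12}$$
Since $\sum_l\|R_l\|^2\le4p^4L^{-3}$, Young's inequality then gives
$$F\ge c\delta^2-O(p^4L^{-3}).\tag{13}$$
We write $S=4\varpi^4/3$. The matrix $J\in\mathbb R^{d\times K}$ is $I_K$ padded with zero rows, and matrices with fewer than $d$ rows are padded in the same way.

### B.1 Proof of Theorem 4.1

**Lower bound.** By (13) and Lemma B.1, there are absolute constants $p_0,c_1\in(0,1]$ such that
$$L^3F\ge c_1p^2\qquad\text{whenever }p\le p_0.\tag{14}$$
We apply Lemma B.4 with a small absolute constant $\bar p\le p_0$ and $\beta=c_1\bar p^2$. Its hypothesis (a) follows from (14).

For hypothesis (b), Lemma B.3 with $\alpha=\bar p$ gives $p'=O(\bar p)$. This is at most $p_0$ once $\bar p$ is small enough. Then (14) and $L^3F'<c_1\bar p^2$ force $p'<\bar p$. This proves (i).

**Upper bound.** We apply Lemma B.6 to
$$A(t)=I_K+\tfrac t2(e_1e_2^T+e_2e_3^T),\qquad N(t)=\tfrac{t^2}4e_3e_1^T.$$
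The supports are disjoint, and $G(t)=A(t)^TA(t)$ has $\|\dot G(0)\|=1$. Direct computation gives
$$N(t)^TA(u)=\tfrac{t^2}4e_1e_3^T,\qquad (G(t)^{-1})_{13}=\tfrac{t^2}4,\qquad (G(t)^{-1})_{11}=1+O(t^2).$$
So (19) holds with $q=1/16$, and the constant in Lemma B.6 is $2\varpi^4/3<32$.

The values of $F$ on the resulting path do not depend on $K$, $d$, $n$ or $\lambda$. Hence $L_0$ is absolute. ∎

### B.2 Proof of Theorem 4.2

The claims about $q_K$ are proved in Lemma B.2.

**Lower bound.** Let $h(p)=\frac12\sqrt S\,p^2-q_Kp^4$. It is maximized at $p_*=(\sqrt S/(4q_K))^{1/2}$, where
$$h(p_*)=\frac S{16q_K}=\frac{\varpi^4}{12q_K}.$$
On the set $\{p\le2p_*\}$ we have $r\le2p_*L^{-3/4}\to0$. Lemmas A.1, A.2, B.1 and B.2 therefore give, uniformly on this set,
$$L^3F\ge\big(\tfrac12-o(1)\big)L^3\Omega-(q_K+o(1))p^4\ge h(p)-o(1)\,p^2.\tag{15}$$

Fix $0<\beta<h(p_*)$, and choose $\zeta\in(0,p_*)$ with $h>\beta$ on $[p_*,p_*+\zeta]$. For large $L$, Eq. (15) gives $L^3F\ge\beta$ when $p$ lies in that interval. It also gives $F\ge0$ for $p\le p_*$, since $h(p)\ge\frac14\sqrt S\,p^2$ there.

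This verifies hypothesis (a) of Lemma B.4 with $\bar p=p_*$. For (b), Lemma B.3 with $\alpha=\max(p_*^2,\sqrt\beta)$ gives $p'\le p_*+\zeta$ for large $L$. Since $L^3F'<\beta$, we must have $p'<p_*$. Lemma B.4 applies, and we let $\beta\uparrow h(p_*)$.

**Upper bound.** Fix an admissible $E$ with $\|E\|=1$ and $Q(E)>0$. For small $t\ge0$, let the first $K$ rows of $A(t)$ be
$$\Big(1-t\sum_kE_{jk}\Big)^{1/2}e_j^T,\qquad j=1,\dots,K.$$
Add one row $\sqrt{tE_{jk}}\,(e_j+e_k)^T$ for each pair $j<k$. This uses $K(K+1)/2$ rows, and $G(t)=I+tE$.

Let $\hat R_{jk}=(E^2)_{jk}$ when $j\ne k$ and $E_{jk}=0$, and let $\hat R_{jk}=0$ otherwise. Take $N(t)=t^2J\hat R$. Its support is disjoint from that of every $A(u)$.

On the support of $\hat R$ we have $G(t)^{-1}=t^2\hat R+O(t^3)$. Also, $N(t)^TA(u)$ equals $t^2\hat R$ times a diagonal matrix that tends to $I$. Since $\|\hat R\|^2=Q(E)$, the left side of (19) is $(Q(E)-2Q(E)+o(1))t^4$. Lemma B.6 applies with $q=Q(E)$, and we let $Q(E)\to q_K$. ∎

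### B.3 Proof of Theorem 5.1

Constants in this subsection may depend on $K$ and $L$. Put $m=K-3$. Let $\bar G$ be block diagonal with blocks of sizes $3$ and $m$. Its diagonal entries are $1$, and the off-diagonal entries of the two blocks are $-\frac12$ and $-\frac1{m-1}$. It is the Gram matrix of two orthogonal regular simplices.

Let $b=e_4+\dots+e_K$, and for small $t\ge0$ define
$$G(t)=(1-\sqrt m\,t)\bar G+t\big(\sqrt m\,I+e_1b^T+be_1^T\big).$$
This matrix has unit diagonal. It is positive semidefinite because $e_1b^T+be_1^T$ has operator norm $\sqrt m$.

Let $M(t)$ have the $3m+2=3K-7$ rows $\sqrt\omega\,v^T$ listed below, where $j\in\{2,3\}$ and $k\in\{4,\dots,K\}$. The last two columns of the table are verified in the descent step.

| $v$ | $\omega$ | $\sigma(G(t)v)$, up to $O(t^2)$ | $v^TG(t)v-\lVert\sigma(G(t)v)\rVert^2$, up to $O(t^3)$ |
|---|---|---|---|
| $e_1+(m-1)te_k$ | $1/m$ | $e_1+mte_k$ | $-(2m-1)t^2$ |
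| $e_k+\frac23t(e_j-e_1)$ | $1/2$ | $e_k+te_j$ | $t^2/3$ |
| $e_j$ | $1$ | $e_j$ | $0$ |

**The plateau.** The matrix $M(0)$ is nonnegative with orthonormal columns. By Lemma B.5 we may start from the DNC solution with $U_1=J$ and $U_2=\dots=U_L=M(0)$. We keep all $X^{(i)}$ equal to a common $X$. For $u\in[0,1]$, set
$$X=J\big((1-u)I+u\bar G\big)^{1/2},\qquad V_1=M(0)X^T,$$
and leave the other weights fixed. Here $X^TX$ has unit diagonal and nonpositive off-diagonal entries. So $\sigma(V_1X)=M(0)$ and $\|X\|^2=\|V_1\|^2=K$, and the loss is constant.

**The descent.** Continue with $X=JG(t)^{1/2}$ and $V_1=M(t)X^T$. The neuron associated with $v$ has preactivations $\sqrt\omega\,G(t)v$ and squared weight norm $\omega\,v^TG(t)v$. We check the table row by row.

- In the first row, $G(t)v$ has entry $1+(m-1)t^2$ at $1$ and entry $mt$ at $k$. Its entries at $2$ and $3$ are negative, and the others are $O(t^2)$. Also $v^TG(t)v=1+2(m-1)t^2+(m-1)^2t^2$.
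- In the second row, $G(t)v$ has entry $1-\frac23t^2$ at $k$, entry $t+O(t^2)$ at $j$, and entry $O(t^2)$ at $1$. Its other entries are nonpositive. Also $v^TG(t)v=1+O(t^3)$.
- In the third row, $G(t)v$ has entry $1$ at $j$ and is nonpositive elsewhere.

Summing over the neurons gives
$$\|V_1\|^2-\operatorname{tr}G_2=\Big(1-\frac{5m}3\Big)t^2+O(t^3),\qquad G_2=I+tE+O(t^2).$$
The nonzero entries of the symmetric matrix $E$ are $E_{1k}=1$, $E_{jk}=\frac12$ and their transposes. Thus $\|E\|^2=3m$.

For the remaining layers, take
$$A_l=\frac{L-l}{L-2}A_2+\frac{l-2}{L-2}M(0),\qquad V_l=A_{l+1}G_l^{-1}A_l^T\quad(2\le l<L),\qquad V_L=A_L^T.$$
Each $A_l$ is nonnegative, so these are the actual activations. We have $G_L=I$, $T=0$ and $G_l=I+\frac{L-l}{L-2}tE+O(t^2)$. By (8),
$$F=\|V_1\|^2-\operatorname{tr}G_2+D(G_2,I)+\sum_{l=2}^{L-1}D(G_{l+1},G_l)=\Big(1-\frac m6+\frac{3m}{2(L-2)}\Big)t^2+O(t^3).$$
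The coefficient is negative exactly when $(m-6)(L-11)>54$, which is our hypothesis.

Each first-layer preactivation is a polynomial in $t$, so its sign is constant for small $t>0$. Hence $F$ is a rational function of $t$ on some interval $[0,t_0]$. By the expansion above, it is strictly decreasing there once $t_0$ is small enough. ∎

### B.4 Supporting Lemmas

Let $\operatorname{sl}$ be the lemniscate sine. It solves $y''=-2y^3$ with $y(0)=0$ and $y'(0)=1$, and its first positive zero is $\varpi$. Put $\phi(x)=\operatorname{sl}(\varpi x)$.

**Lemma B.1.** *We have $\int_0^1\phi^4=\frac13$ and $\int_0^1\phi'^2=\frac23\varpi^2$. Moreover,*
$$p^2\le\big(S^{-1/2}+O(L^{-3/4})\big)L^3\Omega.$$

**Proof:** The differential equation gives $\phi'^2=\varpi^2(1-\phi^4)$. Integration by parts gives $\int\phi'^2=2\varpi^2\int\phi^4$. These two relations determine the integrals.

The classical Sobolev quotient $(\int g'^2)^2/\int g^4$ on $H_0^1(0,1)$ has a nonnegative minimizer, by compact embedding. A multiple of it solves $g''=-2g^3$ with $g(0)=0$, so it equals $a\operatorname{sl}(ax)$ for some $a>0$. Nonnegativity and $g(1)=0$ force $a=\varpi$. The minimum is therefore $S$.

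Now let $g$ be the piecewise linear function on $[0,L+1]$ with $g(l)=\|G_l-I\|$. Then $\int g'^2\le\Omega$, and rescaling gives $\|g\|_{L^4}\le S^{-1/4}(L+1)^{3/4}\Omega^{1/2}$. The step function $g(\lfloor x\rfloor)$ has $L^4$ norm $L^{-3/4}p$, and its $L^4$ distance from $g$ is at most $\Omega^{1/2}$. The triangle inequality completes the proof. ∎

**Lemma B.2.** *The constant $q_K$ satisfies the claims in Theorem 4.2. For fixed $K$ and $G_l\ge0$, we have $\|R_l\|^2\le(q_K+o(1))\|G_l-I\|^4$ as $G_l\to I$.*

**Proof:** Let $E$ be admissible with $\|E\|=1$ and eigenvalues $\mu_i$, and put $t=\operatorname{tr}E^3$. The matrix $E^2-tE$ agrees with $E^2$ wherever $E$ vanishes, including the diagonal. Since $\operatorname{tr}E^2=1$, the squared diagonal entries sum to at least $1/K$. Hence
$$Q(E)+\frac1K\le\|E^2-tE\|^2=\sum_{i<j}\mu_i^2\mu_j^2(\mu_i-\mu_j)^2\le2\sum_i\mu_i^4(1-\mu_i^2)\le\frac12.$$
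Here we used $(\mu_i-\mu_j)^2\le2(\mu_i^2+\mu_j^2)$, $\sum_i\mu_i^2=1$ and $\mu_i^2(1-\mu_i^2)\le\frac14$.

The normalized adjacency matrix of the complete bipartite graph with parts of sizes $a$ and $K-a$ has $Q=\frac12-\frac K{4a(K-a)}$. This gives the lower bound. For $K=3$, a nonzero value of $Q$ requires a missing edge. If the other two edges have weights $x$ and $y$, then $x^2+y^2=\frac12$ and $Q=2x^2y^2\le\frac18$.

For the last claim, take any sequence $G_l=I+tU$ with $t\downarrow0$ and $\|U\|=1$. Pass to a subsequence on which $U$ converges, and let $E\ge0$ be the off-diagonal part of the limit. For $j\ne k$,
$$t^{-2}(R_l)_{jk}=\sigma\big(-U_{jk}/t+(U^2)_{jk}+O(t)\big).$$
This is eventually zero if $E_{jk}>0$. If $E_{jk}=0$, its limit superior is at most $(E^2)_{jk}$. So $\limsup t^{-4}\|R_l\|^2\le Q(E)\le q_K$. ∎

The next two lemmas make the lower bounds independent of $n$. Primes denote quantities computed from $(V,X')$.

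**Lemma B.3.** *Assume (3), and let $0<\alpha\le c\sqrt L$. Suppose $X,X'\ge0$ differ in one column, $p^2\le\alpha$, and $F,F'\le\alpha^2L^{-3}$. Then*
$$|p-p'|=O\big(\alpha\,(L^{-1}+\alpha L^{-1/2})^{1/2}\big).$$

**Proof:** Put $\varepsilon=\alpha/L$ and $\eta=\sqrt L\,\varepsilon\le c$. We have $r\le L^{-3/4}\sqrt\alpha\le\sqrt\eta$, so (13) applies. It gives $\delta=O(\varepsilon/\sqrt L)$ and $F\ge-O(\varepsilon^2)$.

Let $\delta_l=\|G_{l+1}-G_l\|+\|N_l\|+\|P_l\|$. By Cauchy–Schwarz, both $\sum_l\delta_l$ and $r$ are $O(\varepsilon)$. Since
$$\|A_{l+1}G_l^{-1}A_l^T\|_{\rm op}^2=\|G_l^{-1/2}G_{l+1}G_l^{-1/2}\|_{\rm op},$$
Eq. (9) gives $\|V_l\|_{\rm op}\le1+O(\delta_l)$. So the map from the input to any layer is $O(1)$-Lipschitz. Eq. (9), the definition of $T$, and $\kappa\ge1$ also give
$$V_1=A_2X^T+O(\delta),\quad V_1^TV_1=XX^T+O(\delta),\quad V_L=A_L^T+O(\delta),\quad V_LA_L=I+O(\delta).\tag{16}$$
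Let $x$ and $x'$ be the differing columns, with index $k$, and put $\rho=\|x-x'\|$.

*Step 1: the negative parts along the new sample are small.* Let $u_l$ and $\nu_l$ be the $k$-th columns of $A_l'$ and $N_l'$. Put
$$\xi=X^Tx'\ge0,\qquad w_l=u_l-A_l\xi,\qquad z_l=V_lu_l-A_{l+1}\xi=w_{l+1}-\nu_l.$$
Since $\langle w_{l+1},\nu_l\rangle=-\langle A_{l+1}\xi,\nu_l\rangle\le0$, we have
$$\|w_{l+1}\|^2+\|\nu_l\|^2\le\|z_l\|^2.\tag{17}$$
By (16), $z_1=O(\delta\|x'\|)$. For $l\ge2$ we have $z_l=V_lw_l-N_l\xi$, so
$$\|z_l\|\le(1+O(\delta_l))\|w_l\|+O(\delta_l\|x'\|).$$
Iterating gives $w_l=O(\varepsilon\|x'\|)$ for $l\ge2$. It follows that $\|z_l\|^2\le\|w_l\|^2+O(\delta_l\varepsilon\|x'\|^2)$ for $l\ge2$. Summing (17), and using (16) for the output, we obtain
$$\sum_l\|\nu_l\|^2=O(\varepsilon^2\|x'\|^2),\qquad f(x')=\xi+O(\varepsilon\|x'\|).\tag{18}$$

*Step 2: a first bound on $\rho$.* By (5), $F'-F=\psi(x')-\psi(x)$, where
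$$\psi(y)=\|y\|^2-2f_k(y)+\kappa\|f(y)-e_k\|^2.$$
Eq. (16) and $T\le\delta^2$ give $\psi(x)=-1+O(\varepsilon)$. Since $F'-F\le O(\varepsilon^2)$, we get $\psi(x')\le-1+O(\varepsilon)$. On the other hand, (18) gives
$$\psi(x')\ge\|x'\|^2-2\langle x,x'\rangle-O(\varepsilon\|x'\|)\ge\rho^2-1-O(\varepsilon(1+\rho)).$$
Hence $\rho^2=O(\varepsilon)$. By the Lipschitz bound, $G_l'-G_l=O(\rho)$ for every $l$. In particular, $r'=O(\rho+\varepsilon)$ is small.

*Step 3: the final bound.* Eq. (18) gives $\sum_l\|N_l'\|^2=O(\varepsilon^2)$, and Lemma A.2 gives $R_l'=O(\rho^2+\varepsilon^2)$. Applying (12) to $X'$, with Cauchy–Schwarz, yields
$$\delta'^2=O\big(\varepsilon^2/L+\eta(\rho^2+\varepsilon^2)\big).$$
So (16) also holds for $X'$, with $\delta'$ in place of $\delta$. Comparing the two expressions for $V_1^TV_1$ gives $xx^T-x'x'^T=O(\delta+\delta')$.

We have $\|xx^T-x'x'^T\|^2\ge\frac12\rho^2\|x+x'\|^2$, and $\|x+x'\|\ge\|x\|\ge\frac12$. Thus
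$$\rho^2=O(\varepsilon^2/L+\eta\varepsilon^2+\eta\rho^2).$$
For small $\eta$, the last term is absorbed into the left side. The claim follows from $|p-p'|=O(L\rho)$. ∎

**Lemma B.4.** *In the rectified model, suppose $\bar p,\beta>0$ satisfy the following.*

*(a) $F\ge0$ whenever $p\le\bar p$, and $L^3F\ge\beta$ whenever $p=\bar p$.*

*(b) If $X$ and $X'$ differ in one column, $L^3F<\beta$, $L^3F'<\beta$ and $p<\bar p$, then $p'<\bar p$.*

*Then $\mathcal B\ge\frac12\beta\lambda s^2L^{-3}$.*

**Proof:** For fixed $V$, the function $F$ is a constant plus a sum of functions of single columns. We can pass from any $X$ to any $X'$ one column at a time, making first the replacements that lower $F$. The value never exceeds $\max(F,F')$ on the way. So (b) holds for arbitrary pairs $X,X'\ge0$.

Take a path from DNC on which $\mathcal L-\mathcal L_{\rm DNC}<\frac12\beta\lambda s^2L^{-3}$. Call an index $i$ *low* at a given time if $L^3F(V,X^{(i)})<\beta$. By (4), some index is low at every time. By (a) and (b), either all low indices have $p<\bar p$, or all have $p>\bar p$.

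Each alternative holds on an open set of times, because a single low index decides between them. The first holds at the start, so it holds throughout. By (a), every low index then has $F\ge0$, and the other indices have $F>0$ by definition. The path therefore never falls below $\mathcal L_{\rm DNC}$. ∎

**Lemma B.5.** *Up to a symmetry of $\mathcal L$, any two DNC solutions are joined by a path of DNC solutions.*

**Proof:** The columns of a nonnegative $U_l$ have disjoint supports. Move each column along a normalized segment to a coordinate vector in its support. A permutation of the neurons then gives $U_l=J$. In the signed model, the symmetry $(W_1,H_1)\mapsto(W_1\Theta^T,\Theta H_1)$, with $\Theta$ orthogonal, gives $U_1=J$. ∎

**Lemma B.6.** *Let $A(t),N(t)\in\mathbb R^{d\times K}$ be nonnegative and continuous for small $t\ge0$, with $A(0)=J$ and $N(0)=0$. Suppose that $N(t)$ and $A(u)$ have disjoint supports, and that $G(t)=A(t)^TA(t)$ is smooth with $\|\dot G(0)\|=1$. Suppose also that, for some $q>0$,*
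$$\operatorname{tr}\big(N(t)G(t)^{-1}N(t)^T\big)-2\langle G(t)^{-1},N(t)^TA(u)\rangle=-(q+o(1))t^4\quad\text{as }t,u\to0.\tag{19}$$
*Then, in both models, $\mathcal B\le\big(\frac{\varpi^4}{24q}+o(1)\big)\lambda s^2L^{-3}$ as $L\to\infty$.*

**Proof:** By Lemma B.5 we may start from $U_1=\dots=U_L=J$. For $0\le\tau\le\varpi\sqrt{2/q}$, put $t_l=\frac\tau L\phi(l/L)$, so that $t_0=t_L=0$. Set
$$X^{(i)}=A(t_1),\qquad V_l=\big(A(t_{l+1})-N(t_l)\big)G(t_l)^{-1}A(t_l)^T\quad(l<L),\qquad V_L=J^T.$$
For large $L$ this is a continuous feasible path in $\tau$, and it starts at DNC.

Disjointness of the supports gives $A_l=A(t_l)$ and $N_l=N(t_l)$. Also $P_l=0$, $G_L=I$ and $T=0$. By (6), (19) and Lemma B.1, uniformly in $\tau$,
$$L^3F=\big(\tfrac12+o(1)\big)L^3\sum_l(t_{l+1}-t_l)^2-(q+o(1))L^3\sum_lt_l^4=\frac{\varpi^2\tau^2-q\tau^4}3+o(1).$$
The limit has maximum $\varpi^4/(12q)$ and is negative at the endpoint. Eq. (4) gives the claim. ∎
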